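# Pseudo-monotone variational inequalities with few large Jacobian singular values: dimension-free complexity that is polylogarithmic in the Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a solvable variational inequality over an arbitrary closed convex subset $C$ of a Hilbert space. The operator $F$ is continuously differentiable, pseudo-monotone and $L$-Lipschitz continuous on the whole space. At each point, fewer than $r$ singular values of its derivative exceed $\sigma$. The corresponding directions are unknown and may vary with the point. Given $r,\sigma$ and $L$, a randomized projection-type method finds a point $y$, not necessarily feasible, with $\|y-P_C(y-F(y)/\sigma)\|\le\varepsilon$ after $\widetilde O(r(1+R^2/\varepsilon^2))$ evaluations of $F$ in expectation. Here $R$ is the initial distance to a solution, and auxiliary convex problems that do not involve $F$ are not counted. The bound is independent of the dimension and polylogarithmic in $L$. If $C=H$ and $F$ is $\kappa$-strongly pseudo-monotone with $\kappa\le\sigma$, a bound on the distance to the solution is halved with $\widetilde O(r\sigma/\kappa)$ expected evaluations. Both results fail if pseudo-monotonicity is weakened to the Minty condition: methods with bounded queries then need a power of $L$ evaluations, even with a single large singular value.

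**Keywords** Variational inequality · pseudo-monotonicity · singular values · oracle complexity · Minty condition

**Mathematics Subject Classification** 65K15 · 47J25 · 90C60 · 68W20

## 1 Introduction

Many equilibrium models can be written as a variational inequality (VI), and projection-type methods are a standard way to solve them. Their iteration bounds do not depend on the dimension, but they grow polynomially with the Lipschitz constant $L$ of the operator.

Thong, Vuong, Anh and Muu [15] proposed an inertial projection and contraction method for pseudo-monotone VIs whose step-sizes adapt to the operator and may increase. They obtained an $O(1/n)$ rate for the squared residual, and a linear rate under strong pseudo-monotonicity. Their method does not need to know $L$. Its guarantees still depend on $L$, because the step-sizes are only known to stay above a multiple of $1/L$.

In both test problems of [15], one singular value stands out. The Jacobian of the Nash–Cournot operator is a diagonal matrix plus a rank-one term, which grows with the number of firms and changes with the point. The cost matrix of the network problem has one singular value equal to $50$, and the others are at most $5.5$. This leads to the following question. *Can a pseudo-monotone VI be solved as fast as if a few large singular values were absent, when their directions are unknown and vary with the point?*

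We show that it can, at a cost proportional to their number, up to logarithmic factors. Let $F$ be continuously differentiable, pseudo-monotone and $L$-Lipschitz continuous on a Hilbert space $H$. Let the $r$-th singular value of $F'(x)$ be at most $\sigma$ for every $x$, with $r,\sigma,L$ known. We count evaluations of $F$ only.

- For any closed convex $C$ on which the VI is solvable, a possibly infeasible point with $\|y-P_C(y-F(y)/\sigma)\|\le\varepsilon$ is found with $\widetilde O(r(1+R^2/\varepsilon^2))$ expected evaluations (Theorem 1). The extragradient analysis [6] gives $O((L/\sigma)^2R^2/\varepsilon^2)$ for this residual.
- For $C=H$ and $\kappa$-strongly pseudo-monotone $F$ with $\kappa\le\sigma$, the factor $L/\kappa$ in the known linear rates [12,15] is replaced by $\widetilde O(r\sigma/\kappa)$ (Theorem 2).
- The rate estimates in [6,12,15] use pseudo-monotonicity only through the Minty inequality $\langle F(x),x-x^*\rangle\ge0$ or its strong form. Under these inequalities alone, our bounds are impossible (Theorem 3).

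Let us compare these results with earlier work. For linear equations, conjugate gradients are known to tolerate a few outlying eigenvalues [2]. Liu et al. [13] and Doikov, Stich and Jaggi [7] exploit the spectrum in minimization, with additional regularity of the Hessian in the nonquadratic case. We need no modulus of continuity for $F'$. Zhang and Sra [17] treat piecewise smooth minimization with bounds that depend on the number of pieces. Anagnostides et al. [1] obtain logarithmic dependence on $L$ under the Minty condition, at the price of polynomial dependence on the dimension.

Two difficulties are specific to pseudo-monotone operators. First, $F+\lambda I$ need not be pseudo-monotone, so the usual resolvent is not available. Second, $F$ can be multiplied by any smooth function with values in $(0,1]$ at the cost of one more large singular value. It may therefore be large wherever a method has looked and small on a hidden set.

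Our method locates such a set. If a short run of cutting planes makes no progress, its cuts define a random ball. With probability at least $1/4$, the VI on that ball has a solution that approximately solves the original problem. To prove this, we differentiate the solution with respect to the ball. Pseudo-monotonicity controls only certain combinations of these derivatives, but their trace is a divergence and can be averaged (Lemma 6).

Several ingredients are borrowed. The cutting plane routine and Lemma 4 are a regularized form of the method of inscribed ellipsoids [14]. Strict cuts come from an extragradient step, as in [1]. We also use analytic centers (compare [9]), ball subproblems (compare [4]) and Haugazeau's projections [10].

Section 2 collects definitions and known facts. Section 3 presents the algorithm and its complexity, and Section 4 establishes the linear rate. Section 5 contains examples and the lower bound, and Section 6 concludes.

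## 2 Preliminaries

Let $H$ be a real Hilbert space and $B[z,t]$ the closed ball with center $z$ and radius $t$. For a nonempty closed convex set $Y$, we write $P_Y$ for the projection and $N_Y$ for the normal cone. The problem $VI(F,Y)$ is to find $u\in Y$ such that
$$\langle F(u),x-u\rangle\ge0\quad\forall x\in Y.$$

**Definition 1** An operator $F:H\to H$ is *pseudo-monotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in H$. It is *$\kappa$-strongly pseudo-monotone* if the same premise implies $\langle F(y),y-x\rangle\ge\kappa\|y-x\|^2$.

**Definition 2** The *$r$-th singular value* of a bounded linear operator $A$ on $H$ is
$$\sigma_r(A)=\inf\{\|A|_V\|:\ V\text{ a closed subspace of codimension less than }r\}.$$

In Sections 3 and 4 we assume the following.

- **(A1)** $F:H\to H$ is continuously Fréchet differentiable and pseudo-monotone.
- **(A2)** $\|F'(x)\|\le L$ and $\sigma_r(F'(x))\le\sigma$ for all $x\in H$, where $0<\sigma\le L$.
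- **(A3)** $C\subset H$ is closed and convex, and $VI(F,C)$ has a solution.

Accuracy is measured by the natural residual
$$\operatorname{res}(y)=\|y-P_C(y-F(y)/\sigma)\|,\qquad y\in H.$$
This is the residual of [15] with step-size $1/\sigma$. As there, its argument may lie outside $C$.

**Lemma 1** ([3,8]) *Let $Y$ be nonempty, closed and convex.*

(i) *$P_Y$ is nonexpansive, and $\|x-P_Yx\|^2+\|P_Yx-v\|^2\le\|x-v\|^2$ for $x\in H$, $v\in Y$.*

(ii) *Let $y\in Y$, $g\in H$ and $w_\eta=P_Y(y-\eta g)$. For $0<\eta\le1$, one has $\langle g,y-w_\eta\rangle\ge\|y-w_\eta\|^2/\eta$ and $\|y-w_\eta\|\ge\eta\|y-w_1\|$.*

(iii) *$P_Y(x+n)=x$ for $x\in Y$, $n\in N_Y(x)$. If $Y$ meets the interior of a ball $B$, then $N_{Y\cap B}=N_Y+N_B$.*

**Lemma 2** ([5]) *Let $F$ be continuous and pseudo-monotone. Every solution $u$ of $VI(F,Y)$ satisfies $\langle F(w),w-u\rangle\ge0$ for all $w\in Y$. If $Y$ is bounded, a solution exists.*

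In particular, a zero of $F$ satisfies this inequality for all $w\in H$. Part (ii) of the next lemma is the classical first-order condition of [11].

**Lemma 3** *Assume (A1).*

(i) *If $K=B[z,t]$, $t>0$, contains no zero of $F$, then $VI(F,K)$ has exactly one solution $u$. It is characterized by $\|u-z\|=t$ and $F(u)=\mu(z-u)$ with $\mu>0$.*

(ii) *$\langle F'(u)v,v\rangle\ge0$ whenever $\langle F(u),v\rangle=0$.*

*Proof* (i) Existence follows from Lemma 2, and the characterization says that $0\ne-F(u)\in N_K(u)$. If $u'$ is also a solution, Lemma 2 gives
$$0\le\langle F(u),u-u'\rangle\le-\mu\|u-u'\|^2/2.$$

(ii) We have $\langle F(u+sv)-F(u),v\rangle\ge0$ for $s>0$. Divide by $s$ and let $s\to0$. ∎

## 3 The Algorithm and Convergence Analysis

Replacing $F$ by $F/\sigma$, we suppose until Theorem 1 that $\sigma=1\le L$. Given $c_0\in C$ and $\varepsilon>0$, put
$$M=\|F(c_0)\|+L\varepsilon,\qquad \Theta=72(M/\varepsilon)^3,\qquad \delta=\frac{\varepsilon}{6L},\qquad k=400r.$$
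Let $m$ be the least positive integer with $m>10k\log(1+80m\Theta^2)$, and set
$$\gamma^2=\frac{k}{3200\,m\log(10^9m)},\qquad T=\frac{10^4}{\gamma^2},\qquad\Gamma=100T.$$
Then $M/\varepsilon\ge L$, $m>k$, $\gamma\le1/250$ and $T\ge10^8$. With $\Lambda_0=\log(2rM/\varepsilon)$, we have
$$m=O(r\Lambda_0),\qquad \Gamma=O(\Lambda_0^2).\tag{1}$$
All constants in $O(\cdot)$ are absolute. Let $\mathcal S$ be the set of self-adjoint positive definite operators $S$ such that $S-I$ has finite rank.

The algorithm uses two procedures. The first collects cuts, given a rule $y\mapsto w$ that is specified at each call.

**Procedure A** (a *round* with data $Y,c,\rho$, where $Y$ is closed and convex, $c\in Y$ and $\rho>0$)

Put $X=Y\cap B[c,2\rho]$, $\beta^2=80\rho^2/m$ and
$$\Phi(y,S)=\|y-c\|^2/\beta^2+\operatorname{tr}(S-I)-\log\det S.$$
Start from $(y_1,S_1)=(c,I)$. For $i=1,\dots,m$:

1. If $\operatorname{res}(y_i)\le\varepsilon$, stop the whole algorithm with output $y_i$. Otherwise compute $w_i$ from $y_i$, and set $g_i=F(w_i)/\|F(w_i)\|$ and $\ell_i(x)=\langle g_i,y_i-x\rangle$.
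2. Let $\mathcal F_i=\{(y,S)\in X\times\mathcal S:\ \beta\langle Sg_j,g_j\rangle^{1/2}\le\ell_j(y),\ j\le i\}$. If $\mathcal F_i=\emptyset$, end the round.
3. Put $\Phi_i=\inf_{\mathcal F_i}\Phi$, and choose $(y_{i+1},S_{i+1})\in\mathcal F_i$ with $\Phi(y_{i+1},S_{i+1})\le\Phi_i+1/30$.

The *polyhedron* of the round is $Z=\{x\in H:\langle g_i,w_i-x\rangle\ge0\text{ for all computed }i\}$.

**Procedure B** (drawing a ball from a round)

Let $\hat x$ maximize $\sum_{i=1}^m\log\ell_i$ over $X$, with $\log s=-\infty$ for $s\le0$. Put
$$a_i=\frac{g_i}{\ell_i(\hat x)},\qquad\bar p=\frac1m\sum_{i=1}^m a_i,\qquad\tau=T\rho^2,\qquad b=T\rho.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of the map $\mathbb R^m\ni f\mapsto\sum_if_ia_i$. Choose orthonormal $f_1,\dots,f_k\in\mathbb R^m$ and orthonormal $e_1,\dots,e_k\in H$ with $\sum_if_{ji}a_i=\lambda_je_j$.

With probability $1/2$, return $K=B[\hat x,b]$. Otherwise draw independent $\xi_0,\dots,\xi_k$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, set
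$$p=\bar p+\alpha\sum_{j=1}^k\xi_je_j,\qquad\alpha=\frac{\gamma}{\rho\sqrt k},\qquad\theta=5+\xi_0,$$
and return the ball
$$K=\{x:\ \tfrac12\|x-\hat x\|^2-\tau\langle p,x-\hat x\rangle\le\tau\theta\}.\tag{2}$$

**Algorithm 1**

**Step 0.** *Given $c_0\in C$ and $\varepsilon>0$, compute the parameters above.*

**Step 1.** *Perform a round with data $C$, $c_0$, $\rho=\varepsilon/\Gamma$ and the rule*
$$w=P_C(y-\eta F(y)),\qquad\eta=\rho/(2M).$$
*Let $\bar x=P_{C\cap Z}(c_0)$. If $\|\bar x-c_0\|\ge\rho$, return $\bar x$ as an* advance. *Otherwise store this round.*

**Step 2.** *Draw $K=B[z,t]$ from the stored round, and let $Q$ be the polyhedron of that round.*

**Step 3.** *Put $c=P_Q(z)$ and $\Delta=t^2-\|c-z\|^2$. If $\Delta>\delta^2$, go to Step 4. Otherwise stop with output $c$ if $\operatorname{res}(c)\le\varepsilon$, and go to Step 2 if not.*

**Step 4.** *Perform a round with data $Y=B[z,(t^2-\Delta/2)^{1/2}]$, $c$, $\rho=\sqrt\Delta/\Gamma$ and the rule*
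$$w=y-3\zeta\frac{F(y)}{\|F(y)\|},\qquad3\zeta=\min\Big\{\rho,\delta,\frac{\Delta}{4t}\Big\}.$$
*Replace $Q$ by $Q\cap Z$ and let $\bar x=P_Q(z)$. If $\|\bar x-z\|^2\ge\|c-z\|^2+\rho^2$, go to Step 3. Otherwise store this round in place of the previous one and go to Step 2.*

*Remark 1* Step 1 is a projection step with memory, and Steps 2–4 search for an approximate solution when it stalls. The subproblems in Procedure A are convex in $(y,S^{1/2})$ and require no evaluation of $F$. They are more expensive than a projection onto $C$, and our constants are very large. We therefore make no claim about practical efficiency.

**Lemma 4** *If $\mathcal F_m\ne\emptyset$, then $\Phi_m\ge m/5$.*

*Proof* Put $\mathcal F_0=X\times\mathcal S$, so that $\Phi_0=0$. Fix $0\le i<m$. Write $(y,S)=(y_{i+1},S_{i+1})$ and $g=g_{i+1}$, and take any $(y',S')\in\mathcal F_{i+1}$. Let $W=S^{1/2}$ and $D=(W^{-1}S'W^{-1})^{1/2}$, so that $S'=WD^2W$. Define
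$$y^\circ=\frac{y+y'}2,\quad d=\frac{y-y'}{2\beta},\quad S^a=W\Big(\frac{I+D}2\Big)^2W,\quad S^b=WDW+d\otimes d.$$
For $j\le i$, the triangle and Cauchy–Schwarz inequalities give
$$\tfrac\beta2\|(I+D)Wg_j\|\le\ell_j(y^\circ),\qquad\beta^2\langle WDWg_j,g_j\rangle\le\ell_j(y)\ell_j(y')=\ell_j(y^\circ)^2-\beta^2\langle g_j,d\rangle^2.$$
Hence $(y^\circ,S^a)$ and $(y^\circ,S^b)$ belong to $\mathcal F_i$.

Let $\bar\Phi$ be the mean of $\Phi(y,S)$ and $\Phi(y',S')$. The mean of their quadratic terms is $\|y^\circ-c\|^2/\beta^2+\|d\|^2$. The mean of their log-determinants is $\log\det(WDW)$. Both $((I+D)/2)^2$ and $D$ are at most $(I+D^2)/2$. Therefore
$$\Phi_i\le\bar\Phi-\sum_\nu\log\frac{(1+\nu)^2}{4\nu},\qquad\Phi_i\le\bar\Phi-\log\big(1+\langle(WDW)^{-1}d,d\rangle\big),$$
where $\nu$ runs over the eigenvalues of $D$.

If $\|DWg\|\le\|Wg\|/2$, then some $\nu\le1/2$, and the sum is at least $\log(9/8)$. Otherwise we use $\langle g,d\rangle=\ell_{i+1}(y')/(2\beta)\ge\|DWg\|/2$ to get
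$$\langle(WDW)^{-1}d,d\rangle\ge\frac{\langle g,d\rangle^2}{\langle WDWg,g\rangle}\ge\frac{\|DWg\|}{4\|Wg\|}\ge\frac18.$$
In both cases $\Phi(y',S')\ge\Phi_i+2\log(9/8)-1/30\ge\Phi_i+1/5$. ∎

We call a round *regular* with margin $\zeta>0$ if $\rho/\zeta\le\Theta$ and, for each $i$,
$$w_i\in B[c,3\rho],\qquad\langle g_i,y_i-w_i\rangle\ge\zeta,\qquad\text{and}\quad w_i\in Y\ \text{ or }\ \|w_i-y_i\|\le3\zeta.$$
We say that it is *blocked* by $\bar x$ if $\bar x\in Z\cap Y\cap B[c,\rho]$.

**Lemma 5** *Let a regular round be blocked by $\bar x$. Then Procedure B is well defined, and:*

(i) *$\langle a_i,x-\hat x\rangle\le1$ for all $x\in Z$ and all $i$, and $\lambda_k\ge\sqrt m/(40\rho)$.*

(ii) *There is $n\in N_Y(\hat x)$ with $\langle n,\hat x-\bar x\rangle\le1$ and $\|n\|\le1/\zeta+1/\rho$ such that every drawn ball $K=B[z,t]$ satisfies*
$$\|\hat x-z-v\|\le2b,\qquad t\le\|v\|+2b,\qquad\text{with }v=\tau n\text{ or }v=0.$$

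(iii) *For every drawn ball, all solutions of $VI(F,K)$ lie in $Z$. Moreover, $Z\cap K\subset B[\hat x,b]$ and $t^2-\operatorname{dist}(z,Z)^2\le b^2$.*

*Proof* (i) Regularity gives $\ell_i\ge\zeta$ on $Z$. Since $\bar x\in X\cap Z$, all $\mathcal F_i$ are nonempty and the round has $m$ steps. The point $\hat x$ exists because $X$ is weakly compact. The identity
$$\ell_i(x)/\ell_i(\hat x)=1-\langle a_i,x-\hat x\rangle$$
proves the first claim. Optimality of $\hat x$ means that
$$\langle\bar p,x-\hat x\rangle\ge0\quad\forall x\in X.\tag{3}$$
For $x=\bar x$ this reads $\sum_i\ell_i(\bar x)/\ell_i(\hat x)\le m$, so $\sum_i\|a_i\|\le m/\zeta$. Consequently $\|\bar p\|\le1/\zeta$ and $\beta^2\lambda_1^2\le80m\Theta^2$.

The operator $S^*=(I+\beta^2\sum_ia_i\otimes a_i)^{-1}$ satisfies $\beta^2\langle S^*a_i,a_i\rangle\le1$, so $(\hat x,S^*)\in\mathcal F_m$. By Lemma 4 and the choice of $m$,
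$$\frac m5\le\frac{4\rho^2}{\beta^2}+\sum_j\log(1+\beta^2\lambda_j^2)\le\frac m{20}+\frac m{10}+m\beta^2\lambda_k^2.$$
This gives the bound on $\lambda_k$.

(ii) By (3) and Lemma 1(iii), $-\bar p=n+n'$ with $n\in N_Y(\hat x)$ and $n'\in N_{B[c,2\rho]}(\hat x)$. By (i),
$$1\ge\langle\bar p,\bar x-\hat x\rangle=\langle n,\hat x-\bar x\rangle+\langle n',\hat x-\bar x\rangle.$$
The first term on the right is nonnegative, and the second is at least $\rho\|n'\|$. Hence $\|n'\|\le1/\rho$, and the claims about $n$ follow.

The ball (2) has center $z=\hat x+\tau p$ and radius $t\le\tau\|p\|+\sqrt{12\tau}$. Since $\|p-\bar p\|\le\gamma/\rho$, we may take $v=\tau n$. For $B[\hat x,b]$ we take $v=0$.

(iii) We have $\|w_i-\hat x\|\le5\rho$. If $w_i\in Y$, then
$$\langle\bar p,w_i-\hat x\rangle\ge\langle n',\hat x-w_i\rangle\ge-\rho\|n'\|\ge-1.$$
If $\|w_i-y_i\|\le3\zeta$, then $\langle\bar p,w_i-\hat x\rangle\ge-3$ by (3). Since $25/(2T)+3+5\gamma\le4\le\theta$ and $5\rho\le b$, every drawn ball contains all $w_i$. By Lemma 2, the solutions of $VI(F,K)$ lie in $Z$.

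The other claims are clear for $B[\hat x,b]$. For the ball (2) and $x\in Z$, put $s=\|x-\hat x\|$. By (i) and $T\gamma^2=10^4$,
$$t^2-\|x-z\|^2=2\tau\theta+2\tau\langle p,x-\hat x\rangle-s^2\le14\tau+200\sqrt\tau\,s-s^2.$$
The right side is at most $10014\tau\le b^2$. It is nonnegative if $x\in K$, so
$$\|x-\hat x\|^2\le201^2\tau\le b^2\quad\forall x\in Z\cap K.\tag{4}$$
∎

We call a ball $K=B[z,t]$ *good* if $VI(F,K)$ has a solution $u$ with $F(u)=\mu(z-u)$ for some $\mu\in[0,1]$. The next lemma is the only place where the bound on $\sigma_r$ is used.

**Lemma 6** *A ball drawn from a blocked regular round is good with probability at least $1/4$.*

*Proof* Translate so that $\hat x=0$. If $B[0,b]$ contains a zero of $F$, it is good, and it is drawn with probability $1/2$. Suppose that it contains none. All zeros lie in $Z$, so by (4) no ball (2) contains a zero. By Lemma 3, each such ball has a unique solution $u$, determined by
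$$F(u)=\mu(\tau p-u),\qquad\tfrac12\|u\|^2-\tau\langle p,u\rangle=\tau\theta,\qquad\mu>0.\tag{5}$$
It suffices to prove $\Pr(\mu>1)\le1/2$, where probabilities now refer to $\xi=(\xi_0,\dots,\xi_k)$.

*The size of $u$.* We can write
$$p=\frac1m\sum_i(1+\omega_i)a_i,\qquad\omega_i=m\alpha\sum_{j=1}^k\frac{f_{ji}}{\lambda_j}\xi_j.$$
By Lemma 5(i), the squared coefficients of each $\omega_i$ have sum at most $m^2\alpha^2/\lambda_k^2\le1/(2\log(10^9m))$. Hoeffding's inequality gives $\Pr(\max_i|\omega_i|>1)\le2\cdot10^{-9}$.

Outside this event, $u\in Z$ implies $\langle p,u\rangle\le2$, and hence $\|u\|^2\le16\tau$. On the event we use (4). Thus
$$\mathbb E\|u\|^2\le(\mathbb E\|u\|^4)^{1/2}\le17\tau.\tag{6}$$

*Derivatives of $u$.* The linearization of (5) is
$$(F'(u)+\mu I)\dot u-\dot\mu(\tau p-u)=\mu\tau\dot p,\qquad\langle u-\tau p,\dot u\rangle=\tau\big(\dot\theta+\langle\dot p,u\rangle\big).\tag{7}$$
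Let $\Pi$ be the orthogonal projection onto $F(u)^\perp=(\tau p-u)^\perp$. Let $A$ be the restriction of $\mu^{-1}\Pi F'(u)$ to this hyperplane. By Lemma 3(ii), $\langle Av,v\rangle\ge0$, so $I+A$ is invertible.

It follows that (7) is uniquely solvable for $(\dot u,\dot\mu)$ for arbitrary right-hand sides. Indeed, the second equation fixes $(I-\Pi)\dot u$, the projection of the first fixes $\Pi\dot u$, and its remaining component fixes $\dot\mu$. By the implicit function theorem and uniqueness, $(u,\mu)$ is a $C^1$ function of $\xi$ on the closed cube.

Put $U_j=\langle u,e_j\rangle$. Consider the direction $\dot p=e_j$, $\dot\theta=-U_j$, for which the second equation in (7) gives $\dot u\perp F(u)$. The first equation then gives $\dot u=\tau(I+A)^{-1}\Pi e_j$. Hence
$$\frac1\alpha\frac{\partial U_j}{\partial\xi_j}-U_j\frac{\partial U_j}{\partial\xi_0}=\tau q(e_j),\qquad q(e):=\langle(I+A)^{-1}\Pi e,\Pi e\rangle.$$
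The sum over $j$ is a divergence:
$$\tau\sum_{j=1}^kq(e_j)=\frac1\alpha\sum_{j=1}^k\frac{\partial U_j}{\partial\xi_j}-\frac12\frac{\partial}{\partial\xi_0}\sum_{j=1}^kU_j^2.\tag{8}$$

*A lower bound for (8).* If $\Pi e=(I+A)v$, then $q(e)=\|v\|^2+\langle Av,v\rangle\ge0$.

Suppose that $\mu>1$. By (A2), $\|Av\|\le\|v\|$ on a closed subspace $V$ of codimension less than $r$ in $F(u)^\perp$. For $e=(I+A)v$ with $v\in V$,
$$\|e\|^2=\|v\|^2+2\langle Av,v\rangle+\|Av\|^2\le2q(e).$$
Such vectors $e$ form a subspace of codimension at most $r$ in $H$. The sum $\sum_jq(e_j)$ does not depend on the orthonormal basis of $\operatorname{span}\{e_1,\dots,e_k\}$. It is therefore at least $(k-r)/2\ge0.49k$ when $\mu>1$.

*An upper bound for the mean of (8).* The density of each $\xi_j$ vanishes at $\pm1$, and its logarithmic derivative $\psi$ satisfies $\mathbb E\psi(\xi_j)^2=\pi^2$. Integration by parts, the Cauchy–Schwarz inequality and (6) give
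$$\begin{aligned}\tau\,\mathbb E\sum_jq(e_j)&=-\frac1\alpha\mathbb E\sum_j\psi(\xi_j)U_j+\frac12\mathbb E\Big[\psi(\xi_0)\sum_jU_j^2\Big]\\&\le\frac{\pi\sqrt{17k\tau}}{\alpha}+\frac{17\pi}2\tau=k\tau\Big(\frac{\pi\sqrt{17}}{100}+\frac{17\pi}{2k}\Big)\le0.2\,k\tau.\end{aligned}$$
Hence $\Pr(\mu>1)\le0.2/0.49<1/2$. ∎

**Lemma 7** *Algorithm 1 is well defined. All its rounds are regular, all stored rounds are blocked, and all evaluations take place in $B[c_0,\varepsilon]$. After drawing a good ball, the algorithm stops or stores a new round before it draws again.*

*Proof* On $B[c_0,\varepsilon]$ we have $\|F\|\le M$. In Step 1, $\eta\le1/(2L)$, $w\in C$ and $\|w-y\|\le\rho/2$. If $\operatorname{res}(y)>\varepsilon$, Lemma 1(ii) gives
$$\langle F(w),y-w\rangle\ge\frac{\|y-w\|^2}{2\eta}\ge\frac{\eta\varepsilon^2}2.$$
So $F(w)\ne0$, and this round is regular with margin $\zeta=\rho\varepsilon^2/(4M^2)$. The set $C\cap Z$ contains the solutions of $VI(F,C)$, so $\bar x$ exists. If the round is stored, it is blocked by $\bar x$.

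Let $\hat x_j$ and $b_j$ belong to the $j$-th stored round, and put $N=N_C(\hat x_1)$ and $s_j=b_1+\dots+b_j$. We show by induction that this round is regular and blocked, that
$$b_j\le100^{-j}\varepsilon,\qquad\|\hat x_j-\hat x_1\|\le2(s_j-b_j),\tag{9}$$
and that every ball $B[z,t]$ drawn from it satisfies
$$t\le\frac{M^2}{20\varepsilon}+2s_j,\qquad\operatorname{dist}(\hat x_j-z,N)\le4s_j-2b_j.\tag{10}$$
For $j=1$ this follows from Lemma 5(ii), since $b_1=\varepsilon/100$ and $\tau\|n\|\le b_1(4M^2/\varepsilon^2+1)$.

Assume the claim up to $j$. Then $s_j\le\varepsilon/99$ and $t\le M^2/\varepsilon$. By Lemma 5(iii), as long as $Q$ contains the solutions of $VI(F,K)$, we have
$$c\in Q\cap K\subset B[\hat x_j,b_j],\qquad0\le\Delta\le b_j^2.$$
All points evaluated in Steps 3 and 4 then lie within $2b_j$ of $\hat x_j$. Hence they lie within $2s_j$ of $\hat x_1\in C$, and in $B[c_0,\varepsilon]$.

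If such a point $y$ has $\operatorname{res}(y)>\varepsilon$, then $\|F(y)\|\ge\operatorname{res}(y)-\operatorname{dist}(y,C)>\varepsilon/2$. Since $\|F(w)-F(y)\|\le L\delta=\varepsilon/6$, the rule of Step 4 gives $F(w)\ne0$ and $\langle F(w),y-w\rangle\ge\zeta\|F(w)\|$. Also
$$\rho/\zeta\le3\max\{1,\varepsilon/\delta,4t/\delta\}\le\Theta.$$
So the round is regular. Because $3\zeta\le\Delta/(4t)$, its points $w_i$ lie in $K$. By Lemma 2, the updated set $Q$ still contains the solutions of $VI(F,K)$.

Suppose that this round is stored. Lemma 1(i) gives
$$\|\bar x-c\|^2\le\|\bar x-z\|^2-\|c-z\|^2<\rho^2\le\Delta/4.$$
Thus $\bar x\in Y$, and the round is blocked by $\bar x$. We have $b_{j+1}=T\sqrt\Delta/\Gamma\le b_j/100$ and $\|\hat x_{j+1}-\hat x_j\|\le2b_j$, which proves (9).

The vector $n$ of Lemma 5(ii) is $\lambda(\hat x_{j+1}-z)$ with $\lambda\ge0$. If $\hat x_{j+1}$ is interior to $Y$, we take $\lambda=0$. Otherwise
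$$1\ge\langle n,\hat x_{j+1}-\bar x\rangle\ge\frac\lambda2\Big(t^2-\frac\Delta2-\|\bar x-z\|^2\Big)\ge\frac{\lambda\Delta}8.$$
So $\tau\lambda\le8T/\Gamma^2\le1$. Since $N$ is a cone, Lemma 5(ii) shows that every ball $B[z',t']$ drawn from the new round satisfies
$$t'\le t+2b_{j+1},\qquad\operatorname{dist}(\hat x_{j+1}-z',N)\le\operatorname{dist}(\hat x_j-z,N)+2b_j+2b_{j+1}.$$
This proves (10) and completes the induction.

Finally, let a ball drawn from the $j$-th stored round be good, with solution $u$. Then $\|u-\hat x_j\|\le b_j$, so (10) gives $\operatorname{dist}(-F(u),N)\le4s_j$. As $P_C(\hat x_1+n)=\hat x_1$ for all $n\in N$,
$$\operatorname{res}(u)\le2\|u-\hat x_1\|+\operatorname{dist}(-F(u),N)\le8s_j\le\varepsilon/2.$$
If Step 3 finds $\Delta\le\delta^2$, then $\|c-u\|\le\delta$ by Lemma 1(i). The residual is $3L$-Lipschitz continuous, so $\operatorname{res}(c)\le\varepsilon$ and the algorithm stops. ∎

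**Corollary 1** *With probability one, Algorithm 1 ends in one of two ways.*

(a) *After $O(r\Lambda_0)$ evaluations it returns an advance $\bar x\in C$, and $\|\bar x-x^*\|^2\le\|c_0-x^*\|^2-\varepsilon^2/\Gamma^2$ for every solution $x^*$ of $VI(F,C)$.*

(b) *After $O(r\Lambda_0^7)$ expected evaluations it outputs $y\in B[c_0,\varepsilon]$ with $\operatorname{res}(y)\le\varepsilon$.*

*Proof* A round uses at most $2m$ evaluations, and (a) follows from Lemma 1(i).

Each return from Step 4 to Step 3 multiplies $\Delta$ by at most $1-\Gamma^{-2}$. Hence one draw leads to at most $1+2\Gamma^2\log(6L)$ rounds. Storing a $(j+1)$-st round requires $b_j>\delta$, so by (9) at most $1+\log_{100}(6L)$ rounds are stored. By Lemmas 6 and 7, the expected number of draws from each stored round is at most $4$. Now (1) gives (b). ∎

We return to general $\sigma$ and state the main result.

**Theorem 1** *Assume (A1)–(A3). Let $\varepsilon>0$, and let $x_0\in C$ be within distance $R$ of a solution. Apply Algorithm 1 to $F/\sigma$, starting at $x_0$ and restarting from each advance. With probability one, this produces $y\in H$ with*
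$$\|y-P_C(y-F(y)/\sigma)\|\le\varepsilon.$$
*The expected number of evaluations of $F$ is*
$$O\Big(r\Lambda^5\frac{R^2}{\varepsilon^2}+r\Lambda^7\Big),\qquad\Lambda=\log\frac{2r\,(\|F(x_0)\|+2LR+L\varepsilon)}{\sigma\varepsilon}.$$

*Proof* By Corollary 1(a), all starting points lie within $2R$ of $x_0$, so $\Lambda_0\le\Lambda$ in every call. By the same inequality and (1), there are $O(\Lambda^4R^2/\varepsilon^2)$ advances. Each costs $O(r\Lambda)$ evaluations. The last call ends as in Corollary 1(b). ∎

*Remark 2* Let $C=H$, and let $F'(x)$ have rank less than $r$ for every $x$. For $0<\varepsilon'\le LR$, take $\sigma=\varepsilon'/R$ and $\varepsilon=R$. Theorem 1 then gives a point with $\|F(y)\|\le\varepsilon'$ after $O(r\log^7(2rLR/\varepsilon'))$ expected evaluations, in any dimension.

## 4 A Linear Convergence Analysis

In this section $C=H$. If $F$ is $\kappa$-strongly pseudo-monotone and $F(x^*)=0$, then
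$$\langle F(x),x-x^*\rangle\ge\kappa\|x-x^*\|^2\quad\forall x\in H.\tag{11}$$
Under this inequality, both outcomes of Algorithm 1 yield progress.

**Theorem 2** *Assume (A1), (A2), $F(x^*)=0$ and (11), with a known $\kappa\in(0,\sigma]$. Given $x_0$ and $D\ge\|x_0-x^*\|$, one can compute a point within $D/2$ of $x^*$ with*
$$O\Big(r\,\frac\sigma\kappa\,\log^7\frac{2rL}\kappa\Big)$$
*expected evaluations of $F$. Repeating this gives points with $\|x_j-x^*\|\le2^{-j}D$, with the same cost bound for each $j$.*

*Proof* Normalize $\sigma=1$ and put $\varepsilon^2=\kappa D^2/48$. Starting from $c=x_0$, call Algorithm 1 repeatedly and update $c$ as follows.

- After an advance, set $c^+=\bar x$ and record the gain $\varepsilon^2/\Gamma^2$.
- After an output $y$, stop if $F(y)=0$, since then $y=x^*$. Otherwise set $c^+=c-\varepsilon g$ with $g=F(y)/\|F(y)\|$, and record the gain $\varepsilon^2$.

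Write $E=\|c-x^*\|^2$ and $E^+=\|c^+-x^*\|^2$. In the second case, $\|F(y)\|\le\varepsilon$ and $\|y-c\|\le\varepsilon$. Therefore
$$\langle g,c-x^*\rangle\ge\frac\kappa\varepsilon\|y-x^*\|^2-\varepsilon\ge\frac\kappa\varepsilon\Big(\frac E2-\varepsilon^2\Big)-\varepsilon,$$
and so $E^+\le(1-\kappa)E+5\varepsilon^2$. If $E\ge D^2/8$, this is at most $E-\varepsilon^2$. Otherwise it is at most $D^2/4$.

Together with Corollary 1(a), this shows that $E\le\max\{D^2-G,D^2/4\}$ at all times, where $G$ is the total gain. We finish as soon as $G\ge D^2$.

Since $E\le D^2$ throughout, $M/\varepsilon\le8L/\kappa$ in every call. Hence $\Lambda_0=O(\Lambda)$ with $\Lambda=\log(2rL/\kappa)$. There are $O(\Lambda^4/\kappa)$ calls of type (a) and $O(1/\kappa)$ calls of type (b), and Corollary 1 gives the bound. ∎

*Remark 3* The factor $\sigma/\kappa$ matches the lower bound for deterministic first-order methods on $\sigma$-Lipschitz, $\kappa$-strongly monotone saddle point problems [16]. For fixed $r$, the large singular values thus cost only logarithmic factors over that benchmark.

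## 5 Illustrations

### 5.1 Operators with few large singular values

In the Nash–Cournot model of [15], with total supply $Q=\sum_iq_i$, inverse demand $p$ and costs $f_i$,
$$F'(q)=\operatorname{diag}\big(f_i''(q_i)-p'(Q)\big)-\big(p'(Q)\mathbf 1+p''(Q)q\big)\mathbf 1^{T}.$$
Hence $\sigma_2(F'(q))\le\max_i|f_i''(q_i)-p'(Q)|$. This operator motivates (A2), although its singularity at $Q=0$ places it outside our global assumptions.

The following family satisfies (A1) and (A2). Let $G$ be monotone, $C^1$ and Lipschitz continuous. Let $h_1,\dots,h_s$ be convex $C^2$ functions with bounded gradients and Hessians. Let $\phi:\mathbb R\to[0,1]$ be smooth and nondecreasing with bounded derivative. Let $g:H\to(0,1]$ be $C^1$, with a bounded gradient of bounded support. For $\eta>0$, put
$$F(x)=g(x)\Big(G(x)+\sum_{j=1}^s\phi\big(h_j(x)/\eta\big)\nabla h_j(x)\Big).$$
The operator in brackets is monotone, so $F$ is pseudo-monotone. Differentiating $g$ and the factors $\phi(h_j/\eta)$ produces $s+1$ terms of rank at most one. Therefore
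$$\sigma_{s+2}(F'(x))\le\sup\|G'\|+\sum_j\sup\|\nabla^2h_j\|.$$
This bound is independent of $\eta$ and $g$, while $L$ can be arbitrarily large.

### 5.2 The Minty condition is not sufficient

The next result uses the familiar device of a hidden chain of directions that is revealed one evaluation at a time.

**Theorem 3** *Let $H$ be infinite-dimensional, $n\ge2$, $B>0$ and $\kappa\in\{0,1\}$. Consider a randomized method that evaluates $F$ at fewer than $n$ points of $B[0,B]$ and returns $y\in B[0,B]$. There is a $C^1$ operator $F$ with a zero $x^*$, $\|x^*\|=\sqrt n$, such that for all $x\in H$,*
$$\langle F(x),x-x^*\rangle\ge\frac\kappa2\|x-x^*\|^2,\qquad\operatorname{rank}(F'(x)-\kappa I)\le1,\qquad\|F'(x)\|=O(n^{5/2}).$$
*With probability at least $9/10$, the output satisfies $\|y-x^*\|\ge3/4$ and, if $\kappa=0$, also $\|F(y)\|\ge1/2$.*

*Proof* Let $e_1,\dots,e_n$ be orthonormal, and write $x_j=\langle x,e_j\rangle$ and $x^*=\sum_je_j$. Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $v_j=(1+\kappa n)e_j$ for $j\le n$ and $v_{n+1}=\kappa x^*$. Define
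$$h(x)=1+\sum_{j=1}^n\Big(1-\prod_{i=j}^n\big(1-\phi(x_i)\big)\Big),\qquad v(s)=v_1+\sum_{j=1}^n\phi(s-j)(v_{j+1}-v_j),$$
and $F(x)=\kappa x-v(h(x))$. Then $h(x^*)=n+1$, so $F(x^*)=0$. The claims on $F'$ follow from the chain rule, $\|v'\|=O(n)$ and $\|\nabla h\|=O(n^{3/2})$.

The vector $v(h(x))$ is a convex combination of two consecutive $v_j$. If $x_j\ge1/2$, then $h(x)\ge j+1$ and $v_j$ has weight zero. If $j\le n$ and $x_j<1/2$, then
$$\langle\kappa x-v_j,x-x^*\rangle\ge\frac\kappa2\|x-x^*\|^2-\frac{\kappa n}2+\frac{1+\kappa n}2.$$
For $v_{n+1}$, the left side equals $\kappa\|x-x^*\|^2$. This proves the first inequality of the theorem.

Now take $nJ$ orthonormal vectors divided into $n$ groups of size $J$. Choose $e_j$ uniformly from the $j$-th group, independently for each $j$. We may assume that the method makes exactly $n-1$ queries, and we regard its output as the $n$-th query.

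Consider a modified oracle that answers the $i$-th query after replacing $x_i,\dots,x_n$ by $0$ in $h$. Then $h\le i$, so the answer depends only on the query and $e_1,\dots,e_i$. With this oracle, the $i$-th query is independent of $e_i,\dots,e_n$. By Bessel's inequality, for each $j\ge i$ it has $x_j>1/4$ with probability at most $16B^2/J$.

Take $J\ge160n^2B^2$. With probability at least $9/10$, none of these events occurs, and then the modified and true oracles agree. In that case $y_n\le1/4$, so $\|y-x^*\|\ge3/4$ and $h(y)\le n$. For $\kappa=0$, the latter gives $\|F(y)\|\ge1/\sqrt2$. By averaging, some fixed choice of the $e_j$ has the stated property. ∎

*Remark 4* For $\kappa=0$, take $C=H$, $x_0=0$, $r=2$, $\sigma=1/(4\sqrt n)$ and $\varepsilon=R=\sqrt n$. The bound of Theorem 1 would be $O(\log^7n)$. For $\kappa=1$, take $r=2$ and $\sigma=1$. The bound of Theorem 2 for reaching distance below $3/4$ would be $O(\log^8n)$. In both cases Theorem 3 shows that $\Omega(n)$ evaluations are needed. The two hypotheses on $F$, pseudo-monotonicity and the Minty condition, therefore lead to different complexities.

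## 6 Conclusions

For continuously differentiable operators that are Lipschitz continuous and pseudo-monotone on a whole Hilbert space, the Lipschitz constant in the classical evaluation bounds can be replaced by a uniform bound on the $r$-th singular value of the derivative. The cost is a factor $r$ and logarithms. This holds for the natural residual on arbitrary closed convex sets, and for the linear rate of unconstrained strongly pseudo-monotone problems. It fails under the Minty condition alone.

Our method is randomized, needs $r$, $\sigma$ and $L$, and may return a point outside $C$, at distance at most $\varepsilon$ from it. We have not determined whether a deterministic method or a feasible output can attain the same bounds. We also do not claim that the power of $R/\varepsilon$ in Theorem 1 is optimal.
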